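\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\lgc}[1]{\textup{\textbf{#1}}}
\newcommand{\PSPACE}{\textup{\textsf{PSPACE}}}
\newcommand{\NP}{\textup{\textsf{NP}}}
\newcommand{\coNP}{\textup{\textsf{coNP}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\sub}{\mathit{sub}}
\newcommand{\md}{\mathit{md}}
\newcommand{\tp}{\mathit{tp}}
\newcommand{\thy}{\mathit{th}}
\newcommand{\edge}{\rightsquigarrow}

\title{The Completeness Problem for Modal Logic as a Reachability Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Achilleos's theorem that deciding whether a modal
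formula is complete is \PSPACE-complete for \lgc{K}, \lgc{K4}, \lgc{D4}, and
\lgc{S4}, and \coNP-complete for the standard logics with Negative
Introspection. For the \PSPACE\ upper bound, we compare every model of the
formula with one fixed model, made of the maximal consistent sets of its
subformulas and their negations. Incompleteness then becomes a reachability
question about that model. The argument needs one lemma and is the same for all
four logics. We also derive from it the correctness of Achilleos's decision
procedure, with its original bound on the number of rounds.
\end{abstract}

\section{Introduction}

A formula $\varphi$ is \emph{complete} for a modal logic $l$ if it settles every
question that can be asked with its variables: each formula over these variables
is either provable or refutable from $\varphi$ in $l$. Achilleos
\cite{Achilleos} determined how hard it is to recognize such formulas in the
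logics that extend \lgc{K} by some of the axioms $D$, $T$, $4$, and $5$. The
problem is \PSPACE-complete for \lgc{K}, \lgc{K4}, \lgc{D4}, and \lgc{S4}, and
\coNP-complete in the presence of axiom $5$. For \lgc{D} and \lgc{T} it
degenerates, since no satisfiable formula with a variable is complete.

The difficult part is the \PSPACE\ upper bound. In \cite{Achilleos} it rests on
the theorem that a nondeterministic algorithm, the CC Procedure, accepts exactly
the incomplete formulas. One direction of that proof follows two non-bisimilar
models with a choice function, shows that some choice function makes the run
terminate, and then shortens the run, with a special case for \lgc{S4}. The
other direction uses three further lemmas to pass completeness from a set of
formulas to its successors.

We avoid these steps by never comparing two arbitrary models. There is a finite
model $\G$ into which every model maps, by sending each state to its
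\emph{type}, the set of subformulas of $\varphi$ and their negations that hold
there. This map always meets the atomic and forth conditions of a bisimulation.
The back condition can fail only at an edge from $a$ to $b$ such that some state
of type $a$ has no successor of type $b$. So if $\varphi$ lies in a single type
and no such edge is reachable from it, all models of $\varphi$ are bisimilar to
one state of $\G$. If such an edge is reachable, we attach a model in which it is
missing to $\G$, and an explicit formula distinguishes the result from $\G$.
That is the whole argument.

The ingredients have earlier sources. The use of types, and the test that we
apply to an edge, come from the CC Procedure, and \cite{Achilleos} also attaches
models to sets of formulas. The model $\G$ is the textbook coarsest (or, with
axiom $4$, transitive) filtration of the canonical model \cite{BRV,CZ}, familiar
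also from Pratt's elimination method \cite{Pratt}. Our distinguishing formula is
in essence a negated conjunct of a Jankov--Fine formula \cite{Fine}, with types
as the names of states; see \cite[Proposition~4.6]{CKW} for a recent use of such
formulas. What we add is the use of $\G$ as the fixed side of the comparison, and
the proof that results. Later work on the problem treats logics with fixed points
\cite{AAFI} and simulation-based semantics \cite{AACI1,AACI2}; we do not address
those extensions.

\paragraph*{Overview}
Section~\ref{sec:back} fixes notation and lists the standard facts that we use.
No result of \cite{Achilleos} is assumed in any proof. Section~\ref{sec:NI}
handles axiom $5$. Section~\ref{sec:complexity} gives the lower bound, states the
reachability criterion (Theorem~\ref{thm:main}), and deduces the \PSPACE\ bound.
Section~\ref{sec:proof} proves the criterion, which finishes the proof of the
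complexity results. Section~\ref{sec:CC} recovers the theorem about the CC
Procedure itself, and Section~\ref{sec:var} considers restricted inputs.

\section{Background}\label{sec:back}

\subsection{Modal Logic}

Formulas are built from $\bot$, $\top$, and literals $p,\neg p$ with $\wedge$,
$\vee$, $\Box$, and $\Diamond$. Negation is defined by duality, so
$\neg\neg\psi=\psi$. We write $P(\varphi)$ for the set of variables of $\varphi$,
$\sub(\varphi)$ for its set of subformulas, $|\varphi|$ for the size of that set,
and $\md(\varphi)$ for its modal depth; thus $\md(\varphi)<|\varphi|$. The set of
formulas over the variables in $P$ is $L(P)$.

Throughout, a \emph{logic} is the extension of \lgc{K} by some of the axioms
\[
D:\ \Diamond\top,\qquad T:\ \Box\psi\to\psi,\qquad
4:\ \Box\psi\to\Box\Box\psi,\qquad 5:\ \Diamond\psi\to\Box\Diamond\psi .
\]
Axiom $5$ is Negative Introspection. The logics without it are \lgc{K}, \lgc{D},
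\lgc{T}, \lgc{K4}, \lgc{D4}, and \lgc{S4}. An \emph{$l$-model} is a Kripke model
$(W,R,V)$, finite or not, in which $R$ is serial, reflexive, transitive, or
euclidean whenever $l$ has $D$, $T$, $4$, or $5$, respectively. By Kripke
completeness \cite{BRV,CZ}, $\vdash_l\psi$ holds exactly when $\psi$ is true at
all states of all $l$-models. Satisfiability and consistency always refer to the
logic at hand, and they coincide for finite sets of formulas.

\begin{definition}
A formula $\varphi$ \emph{decides} $\psi$ if $\vdash_l\varphi\to\psi$ or
$\vdash_l\varphi\to\neg\psi$. It is \emph{complete} for $l$ if it decides every
$\psi\in L(P(\varphi))$. The \emph{completeness problem} for $l$ is to determine
whether a given formula is complete for $l$.
\end{definition}

So $\varphi$ fails to decide $\psi$ exactly when $\varphi\wedge\psi$ and
$\varphi\wedge\neg\psi$ are both satisfiable. As in \cite{Achilleos},
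unsatisfiable formulas are complete. From now on, $P=P(\varphi)$.

\subsection{Bisimulation}

A relation $Z$ between the states of two models is a \emph{bisimulation} (modulo
$P$) if, whenever $xZx'$, the states $x$ and $x'$ agree on $P$, each successor of
$x$ is related to some successor of $x'$ (\emph{forth}), and each successor of
$x'$ is related to some successor of $x$ (\emph{back}). Related states satisfy
the same formulas of $L(P)$, by induction on formulas \cite[Theorem~2.20]{BRV}.
Hence $\varphi$ is complete if all its pointed $l$-models are bisimilar.

\subsection{The Complexity of Provability}

\begin{theorem}[\cite{Ladner,HR}; see also \cite{Massacci}]\label{thm:prov}
Provability in $l$ is \PSPACE-complete if $l$ does not have axiom $5$, and
\coNP-complete if it does.
\end{theorem}

We also use Savitch's theorem \cite{Savitch}: nondeterministic polynomial space
equals \PSPACE.

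\section{Logics with Negative Introspection}\label{sec:NI}

This case is already easy in \cite{Achilleos}, and we use essentially the same
distinguishing formulas.

\begin{proposition}\label{prp:five}
If $l$ has axiom $5$, then its completeness problem is in \coNP.
\end{proposition}

\begin{proof}
Write $R(x)$ for the set of successors of $x$. In a euclidean model, if
$y,z\in R(x)$, then $yRz$ and $zRy$, and so $R(y)=R(z)$. In particular, all
successors of a state $w$ have the same set of successors, namely the set
$R^2(w)$ of states reached from $w$ in two steps. A state $x$ with a predecessor
lies in $R(x)$, so $R(y)=R(x)$ for all $y\in R(x)$. By induction, $R(x)=R^2(w)$
for every $x$ reachable from $w$ in one or more steps.

Call $\alpha$, $\Diamond\alpha$, and $\Diamond\Diamond\alpha$ \emph{tests}, where
$\alpha$ is any conjunction of one literal for each variable in $P$. Suppose that
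two pointed $l$-models $(\M,w)$ and $(\M',w')$ agree on all tests. Relate $w$ to
$w'$, and relate $x$ to $x'$ if they agree on $P$ and are reachable in one or
more steps from $w$ and $w'$, respectively. This is a bisimulation: the tests
$\alpha$ and $\Diamond\alpha$ give the conditions at $(w,w')$, and the tests
$\Diamond\Diamond\alpha$ give them at the other pairs. So $\varphi$ is incomplete
if and only if $\varphi\wedge\psi$ and $\varphi\wedge\neg\psi$ are both
satisfiable for some test $\psi$. By Theorem~\ref{thm:prov}, this condition is in
\NP.
\end{proof}

\section{The Complexity of Completeness}\label{sec:complexity}

The result that we are proving is the following.

\begin{theorem}[Achilleos]\label{thm:complexity}
The completeness problem is \PSPACE-complete for \lgc{K}, \lgc{K4}, \lgc{D4}, and
\lgc{S4}, and \coNP-complete for the logics with axiom $5$.
\end{theorem}

It follows from Theorem~\ref{thm:prov}, Propositions~\ref{prp:five}
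and~\ref{prp:lower}, and Corollary~\ref{cor:upper}.

\subsection{The Lower Bound}

A fresh variable suffices; compare the reduction in \cite[Theorem~4.4]{BCY}.

\begin{proposition}\label{prp:lower}
For every logic $l$, provability reduces to completeness in polynomial time.
\end{proposition}

\begin{proof}
Given $\theta$, take a variable $q\notin P(\theta)$ and let
$\varphi=\neg\theta\wedge(q\vee\neg q)$. If $\theta$ is provable, then $\varphi$
is unsatisfiable, hence complete. Otherwise, we can give $q$ either value at a
state that falsifies $\theta$, so $\varphi$ does not decide $q$.
\end{proof}

Section~\ref{sec:var} shows that the lower bounds of
Theorem~\ref{thm:complexity} also hold for satisfiable inputs.

\subsection{The Upper Bound}

Fix a logic $l$ without axiom $5$ and a formula $\varphi$. Let
$\Sigma=\sub(\varphi)\cup\{\neg\psi\mid\psi\in\sub(\varphi)\}$, which is closed
under subformulas and negation. For a state $x$ of an $l$-model $\M$, let
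\[
\tp(x)=\{\psi\in\Sigma\mid \M,x\models\psi\}.
\]
A \emph{type} is a set of this form, that is, a maximal consistent subset of
$\Sigma$. For $a\subseteq\Sigma$, let $\thy(a)=\bigwedge a$. A type $a$ contains
exactly one of $\psi$ and $\neg\psi$ for each $\psi\in\Sigma$, so $x$ satisfies
$\thy(a)$ if and only if $\tp(x)=a$.

\begin{definition}
For $a,b\subseteq\Sigma$, write $a\edge b$ if for every $\Box\psi\in a$ we have
$\psi\in b$ and, when $l$ has axiom $4$, also $\Box\psi\in b$. An edge $a\edge b$
between types is \emph{optional} if $\not\vdash_l\thy(a)\to\Diamond\thy(b)$. A
\emph{witness} for $\varphi$, of \emph{depth} $k\geq0$, is a path of types
\[
a_0\edge a_1\edge\cdots\edge a_k\edge b
\]
such that $\varphi\in a_0$ and the last edge is optional.
\end{definition}

\begin{theorem}\label{thm:main}
Let $l$ be a logic without axiom $5$. Then $\varphi$ is incomplete for $l$ if and
only if it belongs to two distinct types or has a witness.
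\end{theorem}

For example, in \lgc{K4} and in \lgc{S4} the formula $p\wedge\Box p$ belongs to
one type, whose only outgoing edge is a loop. The loop is optional in \lgc{K4},
where a state may have no successors, but not in \lgc{S4}. So the formula is
complete for \lgc{S4} and incomplete for \lgc{K4}.

\begin{corollary}\label{cor:upper}
If $l$ does not have axiom $5$, then its completeness problem is in \PSPACE.
\end{corollary}

\begin{proof}
To verify incompleteness, guess two distinct types that contain $\varphi$, or
guess a witness one type at a time, storing only the current edge. Whether a set
is a type, and whether an edge is optional, are satisfiability questions of
polynomial size, so they take polynomial space by Theorem~\ref{thm:prov}. Now
apply Savitch's theorem and the closure of \PSPACE\ under complement.
\end{proof}

\section{The Proof of Theorem \ref{thm:main}}\label{sec:proof}

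By the truth condition for $\Box$, and transitivity when $l$ has axiom $4$,
\begin{equation}\label{eq:forth}
\text{if $xRy$ in an $l$-model, then } \tp(x)\edge\tp(y).
\end{equation}
Every type is of the form $\tp(x)$. Hence $\edge$ is serial on types if $l$ has
$D$, it is reflexive if $l$ has $T$, and for every type $a$,
\begin{equation}\label{eq:diamond}
\text{if $\Diamond\psi\in a$, then $a\edge b$ for some type $b$ that contains
$\psi$.}
\end{equation}
If $l$ has axiom $4$, then $\edge$ is transitive by definition.

Let $\M$ be an $l$-model, or be empty. We define a model $\G[\M]$ whose states
are the types and, disjointly, the states of $\M$. Label each type $a$ by
$\lambda(a)=a$, and each state $y$ of $\M$ by its type $\lambda(y)$ in $\M$. The
states of $\M$ keep their valuations and their successors, so they satisfy the
same formulas as in $\M$. A type $a$ makes true exactly the variables that belong
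to it, and its successors are \emph{all} states $s$ with $a\edge\lambda(s)$. When
$\M$ is empty, we call this model $\G$.

\begin{lemma}\label{lem:truth}
$\G[\M]$ is an $l$-model, and each of its states $s$ has type $\lambda(s)$.
\end{lemma}

\begin{proof}
Seriality and reflexivity, where required, are inherited from $\M$ and $\edge$.
Suppose that $l$ has axiom $4$, and let $s,t,u$ be a path. If $s$ is in $\M$,
then so are $t$ and $u$, and $\M$ is transitive. If $s$ is a type, then
$s\edge\lambda(t)\edge\lambda(u)$, using \eqref{eq:forth} when $t$ is in $\M$,
and so $s\edge\lambda(u)$. In both cases $u$ is a successor of $s$.

It remains to show, by induction on $\psi\in\Sigma$, that $\psi$ holds at every
state whose label contains it. This is known for the states of $\M$, so consider
a type $a$ with $\psi\in a$. Constants, literals, conjunctions, and disjunctions
are immediate. If $\psi=\Box\chi$, then $\chi$ is in the label of every successor
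of $a$. If $\psi=\Diamond\chi$, then $\chi$ is in the label of some successor of
$a$, by \eqref{eq:diamond}.
\end{proof}

\paragraph{Two types or a witness make $\varphi$ incomplete.}
If $\varphi$ belongs to two distinct types, it does not decide a formula on which
they differ. Suppose that $a_0\edge\cdots\edge a_k\edge b$ is a witness, and let
\[
\psi=\Diamond^k\bigl(\thy(a_k)\wedge\neg\Diamond\thy(b)\bigr)\ \in L(P).
\]
By Lemma~\ref{lem:truth}, the only state of $\G$ that satisfies $\thy(a_k)$ is
$a_k$, and its successor $b$ satisfies $\thy(b)$. So $\psi$ is false throughout
$\G$, and $\G,a_0\models\varphi\wedge\neg\psi$.

Since the last edge is optional, some state $x$ of some $l$-model $\M$ satisfies
$\thy(a_k)\wedge\neg\Diamond\thy(b)$. If $k=0$, then
$\M,x\models\varphi\wedge\psi$. If $k>0$, then $a_0,\dots,a_{k-1},x$ is a path in
$\G[\M]$, because $\lambda(x)=a_k$. By Lemma~\ref{lem:truth},
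$\G[\M],a_0\models\varphi\wedge\psi$. Thus $\varphi$ does not decide $\psi$.

\paragraph{Otherwise, $\varphi$ is complete.}
If no type contains $\varphi$, then it is unsatisfiable. So let $a_0$ be the only
type that contains $\varphi$, suppose that there is no witness, and let $(\M,w)$
be a pointed $l$-model of $\varphi$. Then $\tp(w)=a_0$. We claim that
\[
\{(x,\tp(x))\mid x\text{ is reachable from $w$ in zero or more steps}\}
\]
is a bisimulation between $\M$ and $\G$. Related states agree on $P$, and the
forth condition is \eqref{eq:forth}. For the back condition, let $x$ be reachable
from $w$ and let $b$ be a type with $\tp(x)\edge b$. By \eqref{eq:forth}, this
edge ends a path of types that starts at $a_0$, so it is not optional. Therefore
$x$ satisfies $\Diamond\thy(b)$, that is, it has a successor of type $b$. So
every pointed $l$-model of $\varphi$ is bisimilar to $(\G,a_0)$, and $\varphi$ is
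complete. \qed

\section{The CC Procedure}\label{sec:CC}

Theorem~\ref{thm:complexity} is now proved. In this section we recover the more
specific statement of \cite{Achilleos} about its own algorithm, for
$l\in\{\lgc{K},\lgc{K4},\lgc{D4},\lgc{S4}\}$. That algorithm runs for a linear
number of rounds, so we first observe that witnesses can be taken short.

\begin{lemma}\label{lem:short}
A witness of least depth $k$ has $k\leq1$ if $l$ has axiom $4$, and
$k\leq\md(\varphi)$ if $l=\lgc{K}$.
\end{lemma}

\begin{proof}
With axiom $4$, the relation $\edge$ is transitive, so $a_1,\dots,a_{k-1}$ can be
omitted. Let $l=\lgc{K}$. By minimality, none of the first $k$ edges is optional,
so every state of type $a_0$ starts a path of $k$ steps. Unravel a model of
$\thy(a_0)$ into a tree and delete all states of depth greater than
$\md(\varphi)$. The root keeps its type, as the formulas in $\Sigma$ have modal
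depth at most $\md(\varphi)$. Hence $k\leq\md(\varphi)$.
\end{proof}

We restate the procedure in our notation. A subset of $\Sigma$ is \emph{closed}
if it contains both conjuncts of each of its conjunctions, a disjunct of each of
its disjunctions, one of $p,\neg p$ for each $p\in P$, and, if $l$ has $T$, the
formula $\psi$ whenever it contains $\Box\psi$. A \emph{view for}
$a\subseteq\Sigma$ (in \cite{Achilleos}, a consistent view that completes
$(a,\emptyset)$) is a pair $(s,C)$, where $a\subseteq s\subseteq\Sigma$ and $C$
is a set of at most $|\varphi|$ subsets of $\Sigma$, called \emph{children}, such
that:
\begin{itemize}
\item[(V1)] $s$ and all children are consistent and closed;
\item[(V2)] $s\edge c$ for every child $c$;
\item[(V3)] if $\Diamond\psi\in s$, then some child contains $\psi$, and if $l$
has $D$, then $C\neq\emptyset$;
\item[(V4)] if $l$ has axiom $4$, the children are types; if $l=\lgc{K}$, they
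are maximal consistent subsets of $\{\psi\in\Sigma\mid\md(\psi)\leq d\}$, where
$d$ is the largest modal depth of a formula in $\bigcup C$.
\end{itemize}
The procedure appears in Table~\ref{tab:CC}.

\begin{table}[ht]
\centering
\begin{tabular}{|r|p{.72\textwidth}|}
\hline
Start: & Reject if no type contains $\varphi$. Otherwise guess types $a,a'$ that
contain $\varphi$, and accept if $a\neq a'$.\\
Round: & Guess a view $(s,C)$ for $a$. Reject if $C=\emptyset$. Accept if
$\not\vdash_l\thy(a)\to\Diamond\thy(c)$ for some $c\in C$. Otherwise replace $a$
by a guessed child and begin a new round.\\
Stop: & Reject after $|\varphi|+2$ rounds.\\
\hline
\end{tabular}
\caption{Achilleos's CC Procedure.}\label{tab:CC}
\end{table}

\begin{theorem}[Achilleos]\label{thm:CC}
For $l\in\{\lgc{K},\lgc{K4},\lgc{D4},\lgc{S4}\}$, the CC Procedure has an
accepting run on $\varphi$ exactly when $\varphi$ is incomplete for $l$.
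\end{theorem}

\begin{proof}
Let $\varphi$ be incomplete. If it belongs to two types, the procedure can accept
at the start. Otherwise, by Theorem~\ref{thm:main} and Lemma~\ref{lem:short}, it
has a witness of depth $k\leq|\varphi|$. Every edge $a\edge c$ between types
extends to a view $(a,C)$ for $a$: let $C$ consist of $c$ and, for each
$\Diamond\psi\in a$, one type given by \eqref{eq:diamond}. Here
$|C|\leq|\varphi|$, since $a$ has at most $|\varphi|$ members and one of them is
a literal or a constant. For \lgc{K}, condition (V4) holds with
$d=\md(\varphi)$. So the procedure can follow the witness, and it accepts by
round $k+1$.

Conversely, consider an accepting run. If it accepts at the start, or if $l$ has
axiom $4$, then it exhibits two types containing $\varphi$ or a witness, and
Theorem~\ref{thm:main} applies.

For \lgc{K} the children need not be full types, so we argue directly. Given a
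view $(s,C)$ for $a$, choose disjoint pointed models, one for each child. Add a
root that makes true exactly the variables in $s$ and whose successors are the
chosen points. By (V1)--(V3) and induction on formulas, the root satisfies every
formula in $s$, and hence $\thy(a)$. Call a set \emph{open} if its conjunction
fails to decide some formula of $L(P)$. In the accepting round, the root
satisfies $\thy(a)\wedge\Diamond\thy(c)$ although
$\not\vdash_l\thy(a)\to\Diamond\thy(c)$, so $a$ is open. In an earlier round,
suppose that the chosen child $c$ is open, with $\psi$ undecided. We can choose
the model of $c$ to satisfy either $\psi$ or $\neg\psi$. Distinct children
contradict each other by (V4), so the root satisfies
$\Diamond(\thy(c)\wedge\psi)$ under the first choice and not under the second.
Thus $a$ is open as well. Going back through the run, the initial type is open.
It contains $\varphi$, so $\varphi$ is incomplete.
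\end{proof}

The proof shows that two rounds suffice for \lgc{K4}, \lgc{D4}, and \lgc{S4}, and
that $\md(\varphi)+1$ rounds suffice for \lgc{K}. Any larger limit accepts the
same formulas.

\section{Variations}\label{sec:var}

Our upper bounds hold for all inputs. We close by checking the lower bounds under
two restrictions that are considered in \cite{Achilleos}.

\subsection{Satisfiable Formulas}

Let $l$ be a logic other than \lgc{D} and \lgc{T}. Then the reduction of
Proposition~\ref{prp:lower} can be made to produce satisfiable formulas. Given
$\theta$ and a fresh variable $q$, let $\alpha=\bigwedge(P(\theta)\cup\{q\})$.
Let $\chi=\alpha\wedge\Box\bot$ if $l$ has neither $D$ nor $T$, and let
$\chi=\alpha\wedge\Box\alpha\wedge\Box\Box\alpha$ otherwise. In both cases $\chi$
has a one-state $l$-model. It is also complete, because between two of its
pointed models, relating all reachable states gives a bisimulation. In the first
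case, the distinguished states have no successors. In the second case, $l$ has
$4$ or $5$, so every reachable state lies within two steps, satisfies $\alpha$,
and has a successor.

Now $\theta\to\chi$ is satisfiable. If $\theta$ is provable, this formula is
equivalent to $\chi$ and is complete. Otherwise it does not decide $q$. This is
essentially the reduction of \cite{Achilleos}, with the fresh variable replacing
a case distinction.

\subsection{Formulas without Variables}

For \lgc{K} and \lgc{K4}, provability is \PSPACE-complete already for formulas
without variables \cite{CR}, and the same follows for completeness. Given such a
formula $\theta$, consider $\Box\bot\vee\Diamond\neg\theta$. If $\theta$ is
provable, this is equivalent to the complete formula $\Box\bot$. Otherwise, it
holds both at a state without successors and at a new root that sees all states
of a countermodel of $\theta$, so it does not decide $\Diamond\top$.

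\begin{thebibliography}{99}

\bibitem{AACI1}
L.~Aceto, A.~Achilleos, A.~Chalki, and A.~Ing\'olfsd\'ottir.
The complexity of deciding characteristic formulae in van Glabbeek's
branching-time spectrum. In \emph{CSL 2025}, LIPIcs 326, article 26, 2025.

\bibitem{AACI2}
L.~Aceto, A.~Achilleos, A.~Chalki, and A.~Ing\'olfsd\'ottir.
The complexity of deciding characteristic formulae modulo nested simulation
(extended abstract). arXiv:2509.14089, 2025.

\bibitem{AAFI}
L.~Aceto, A.~Achilleos, A.~Francalanza, and A.~Ing\'olfsd\'ottir.
The complexity of identifying characteristic formulae.
\emph{Journal of Logical and Algebraic Methods in Programming}, 112:100529, 2020.

\bibitem{Achilleos}
A.~Achilleos. The completeness problem for modal logic.
arXiv:1605.01004, 2016. Also in \emph{Logical Foundations of Computer Science},
Springer, 2018.

\bibitem{BCY}
J.~van Benthem, B.~ten Cate, and X.~Yang.
When do modal definability and preservation theorems transfer to the finite?
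arXiv:2603.12171, 2026.

\bibitem{BRV}
P.~Blackburn, M.~de Rijke, and Y.~Venema.
\emph{Modal Logic}. Cambridge University Press, 2001.

\bibitem{CKW}
B.~ten Cate, L.~B.~Kuijer, and F.~Wolter.
The size of interpolants in modal logics. arXiv:2511.04577, 2025.

\bibitem{CR}
A.~Chagrov and M.~Rybakov.
How many variables does one need to prove PSPACE-hardness of modal logics?
In \emph{Advances in Modal Logic}, volume~4, pages 71--82, 2003.

\bibitem{CZ}
A.~Chagrov and M.~Zakharyaschev.
\emph{Modal Logic}. Oxford University Press, 1997.

\bibitem{Fine}
K.~Fine. An ascending chain of S4 logics. \emph{Theoria}, 40:110--116, 1974.

\bibitem{HR}
J.~Y.~Halpern and L.~C.~R\^ego.
Characterizing the NP-PSPACE gap in the satisfiability problem for modal logic.
\emph{Journal of Logic and Computation}, 17(4):795--806, 2007.

\bibitem{Ladner}
R.~E.~Ladner.
The computational complexity of provability in systems of modal propositional
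logic. \emph{SIAM Journal on Computing}, 6(3):467--480, 1977.

\bibitem{Massacci}
F.~Massacci. Single step tableaux for modal logics.
\emph{Journal of Automated Reasoning}, 24(3):319--364, 2000.

\bibitem{Pratt}
V.~R.~Pratt. Models of program logics. In \emph{FOCS 1979}, pages 115--122, 1979.

\bibitem{Savitch}
W.~J.~Savitch.
Relationships between nondeterministic and deterministic tape complexities.
\emph{Journal of Computer and System Sciences}, 4(2):177--192, 1970.

\end{thebibliography}

\end{document}
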